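# Lower Bounds on the Conditioning of Sparse Curvature Recovery in a Random Search Basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generating set search method of Frimannslund and Steihaug recovers a Hessian with $\rho$ unknown elements from $\rho$ second differences along an orthogonal search basis. Its error bound is proportional to the condition number $\kappa$ of a linear system, and the differences are chosen by a heuristic meant to keep $\kappa$ small. We show how much any rule for this choice can achieve when the basis is uniformly random. Let the Hessian have order $n$ and a bounded number of nonzeros per row, and let each direction be used in at most $\Delta$ differences. With high probability, every square system has $\kappa\ge(n/\Delta)^{1/4}$ up to logarithmic factors, and $\kappa\ge n^{1/2-o(1)}$ if $\Delta=n^{o(1)}$. With $m$ extra differences, $n^{1/2+\varepsilon}\le m\le\rho$, and $\log^5n\le\Delta=n^{o(1)}$, the optimal condition number is $n^{o(1)}\rho/m$. In this range we find the optimal smallest singular value and noise amplification with their leading constants.

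**Keywords:** Derivative-free optimisation, generating set search, sparsity, condition number, subset selection.

## 1 Introduction

Suppose that a function $f:\mathbb R^n\to\mathbb R$ is to be minimised from its values, and that the sparsity pattern of its Hessian is known. The method of [8] searches along the columns $q_1,\dots,q_n$ of an orthogonal matrix $Q$, and collects differences $(C_Q)_{ij}\approx q_i^T\nabla^2f\,q_j$ on the way. Collecting all of them takes of the order of $n$ sweeps through the directions.

In [7], Frimannslund and Steihaug shorten this process. If the pattern has $\rho$ unique elements, they keep only $\rho$ of the equations

$$Q^TCQ=C_Q, \tag{1}$$

and solve for a matrix $C$ with the given pattern. With $A$ denoting the coefficient matrix, they prove that

$$\|C-\nabla^2f(x)\|_F\le\sqrt2\,\rho\,\kappa(A)L\delta. \tag{2}$$

Here $L$ is a Lipschitz constant of the Hessian in the Frobenius norm, the sample points form a set of diameter $\delta$, and $x$ is within $\delta$ of all of them. The equations are picked by a heuristic, which usually gave a small $\kappa(A)$ in experiments with $n\le128$.

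The scheme thus aims at three things: a square system, few sweeps, and good conditioning. We prove that for large $n$ and most $Q$ these aims are incompatible, however the equations are picked. Let the pattern have at most $d$ nonzeros per row. Suppose that $\rho+m$ equations are kept, $0\le m\le\rho$, and that each direction occurs in at most $\Delta$ of them. For $Q$ drawn from Haar measure, the following hold with high probability.

- Every square system has $\Delta\,\kappa(A)^4\ge n/(d\log n)^8$ (Theorem 1). For fixed $d$, a bounded condition number therefore costs nearly as many sweeps as ignoring sparsity does.
- If $d,\Delta=n^{o(1)}$, then all choices of equations obey the same Marchenko–Pastur law, down to the scale of $n^{1/2+o(1)}$ singular values (Theorem 2). It follows that $\kappa(A)\ge n^{1-o(1)}/(m+\sqrt n)$.
- If also $m\ge n^{1/2+\varepsilon}$ and $\Delta$ may be as large as $2d\log^4n$, this lower bound is attained up to a factor $n^{o(1)}$. The best smallest singular value and the best noise amplification are determined up to a factor $1+o(1)$ (Theorem 3).

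Section 4 transfers the bounds for square systems to most eigenbases of the Hessian at the minimiser of the extended Rosenbrock function, a test problem of [7]. It also gives an explicit example in which every square system can make an error of order $\rho L\delta$.

## 2 Selecting Curvature Elements

A *pattern* is a set of unordered pairs $\{r,s\}$ of indices from $\{1,\dots,n\}$, where $r=s$ is allowed. Its *degree* is the largest number of pairs containing any one index. The Hessian pattern $G$ contains all diagonal pairs and has $\rho$ elements and degree $d$, so $n\le\rho\le dn$. A *selection* is a pattern $S$ with $\rho+m$ elements, $0\le m\le\rho$. Its degree is denoted by $\Delta$.

The matrices

$$E_{\{r,r\}}=e_re_r^T,\qquad E_{\{r,s\}}=(e_re_s^T+e_se_r^T)/\sqrt2\quad(r\ne s)$$

form an orthonormal basis of the symmetric matrices for $\langle X,Y\rangle=\operatorname{tr}X^TY$. There are $N=n(n+1)/2$ of them. The equations of (1) indexed by $S$ have the $(\rho+m)\times\rho$ coefficient matrix

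$$A_{l\alpha}=\langle QE_lQ^T,E_\alpha\rangle,\qquad l\in S,\ \alpha\in G. \tag{3}$$

The matrix of [7] differs from (3) by factors $\sqrt2$ in some rows and columns, which changes the condition number by at most a factor 2. We write $\sigma_1,\dots,\sigma_\rho$ for the singular values of $A$, and $\kappa(A)=\sigma_{\max}/\sigma_{\min}$, which is taken to be infinite if $\sigma_{\min}=0$.

If the right-hand sides have uncorrelated errors of mean zero and unit variance, the least squares solution has mean squared Frobenius error $\sum_i\sigma_i^{-2}$. We call this sum the *noise amplification*.

The degree $\Delta$ accounts for sweeps. An off-diagonal element is obtained from two directions tried in succession, and a sweep tries each of $\pm q_i$ once. A selection gathered in $s$ sweeps therefore has $\Delta\le4s+1$. The heuristic of [7] assigns a direction $i(r)$ to each coordinate $r$ and selects $\{i(r),i(s)\}$ for $\{r,s\}\in G$. If this gives a nonsingular system, the assignment is a bijection and $\Delta=d$.

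### 2.1 Known Results

Two lines of work bear on the problem.

**Subset Selection** Let $A'$ be an $N'\times\rho$ matrix of rank $\rho$, with $N'>\rho+m$. Xie and Xu [16, Corollary 1.4 and Section 1.3.5] show that some $\rho+m$ of its rows form a matrix $A$ with

$$\sigma_{\min}(A)\ge\frac{\sqrt{\rho+m+1}-\sqrt\rho}{\sqrt{N'}}\,\sigma_{\min}(A'). \tag{4}$$

Bounds of this kind go back to the barrier method of [4]; see also [11]. By [6] and [3, Theorem 3.1], some $\rho+m$ rows form a matrix $A$ with

$$\sum_i\sigma_i(A)^{-2}\le\frac{N'-\rho+1}{m+1}\sum_i\sigma_i(A')^{-2}. \tag{5}$$

The lower bounds surveyed in [3, 11] use specially constructed matrices. The best one reported in [11] for $\sigma_{\min}(A')^2/\sigma_{\min}(A)^2$ is $(N'-\rho+1)/(m+1)$. These examples leave open whether the Kronecker structure of (3) permits much better selections than (4) and (5) guarantee.

**Random Matrices** The Marchenko–Pastur law [12] is known to hold close to zero for matrices with independent entries [5], and globally for independent tensor product rows [1]. In (3) neither rows nor columns are independent. Moreover, $S$ is chosen after $Q$ is known, so we must control $\exp(O(\rho\log n))$ matrices at once. Our argument uses a change of variables related to the loop equations of random matrix theory [2, 10]. We arrange it so that an atypical spectrum forces a large expansion of volume on the orthogonal group.

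## 3 Lower Bounds for All Selections

Throughout this section $n$ exceeds an absolute constant. The constants implied by $O(\cdot)$ and $\lesssim$ are absolute, and

$$\lambda=d\log n,\qquad \ell=d\Delta\log n.$$

Changing the sign of a column of $Q$ affects none of the properties we study, so we work on $SO(n)$. We use the following concentration inequality [13, Chapter 5]. If $h$ is 1-Lipschitz on $SO(n)$ in the Frobenius norm, then

$$\Pr(|h-\mathbb Eh|\ge t)\le2e^{-cnt^2}, \tag{6}$$

where $c>0$ is absolute. In particular, $h$ has variance $O(1/n)$.

### 3.1 Typical Bases

We begin with three properties that involve neither $G$ nor $S$.

**Lemma 1** *There is a set $\Omega\subset SO(n)$ of measure at least $1-1/(2n)$ on which the following hold.*

*(a) Every $p\times p'$ submatrix of $Q$ has squared spectral norm $O((p+p')\log n/n)$.*

*(b) For every $D\ge1$ and all matrices $0\preceq U,V\preceq I$ with at most $D$ nonzeros per row,*

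$$\Big|\sqrt{\operatorname{tr}(UQVQ^T)}-\sqrt{\operatorname{tr}U\operatorname{tr}V/n}\Big|\lesssim\sqrt{D\log n}.$$

*(c) $\sum_rQ_{ri}^2Q_{rj}^2\gtrsim1/n$ for all $i,j$.*

**Proof.** (a) For unit vectors $u,v$, the function $u^TQv$ is 1-Lipschitz with mean zero. There are at most $n^{p+p'}$ submatrices of the given size. The norm of each is at most twice the maximum of $u^TQv$ over $9^{p+p'}$ pairs taken from $1/4$-nets. Apply (6) with $t^2$ a large multiple of $(p+p')\log n/n$, and sum over $p,p'$.

(b) We may take $D$ to be an integer with $D\le n$. For fixed $U,V$, the function $h=\|U^{1/2}QV^{1/2}\|_F$ is 1-Lipschitz and $\mathbb Eh^2=\operatorname{tr}U\operatorname{tr}V/n$. By the variance bound, $\mathbb Eh=(\mathbb Eh^2)^{1/2}+O(1)$.

Classify the admissible matrices by their support and by the interval of length $n^{-3}$ containing each nonzero entry. There are $\exp(O(nD\log n))$ classes. Members of a class differ by at most $n^{-2}$ in spectral norm, so passing to representatives changes each square root by at most 1. Apply (6) to all pairs of representatives, with $t^2$ a large multiple of $D\log n$, and sum over $D$.

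(c) By Cauchy–Schwarz it is enough to show that $h=\sum_r|Q_{ri}Q_{rj}|\gtrsim1$. For $i=j$ we have $h=1$. For $i\ne j$, the variable $Q_{ri}Q_{rj}$ has second moment $1/(n(n+2))$ and fourth moment $O(n^{-4})$, so Hölder's inequality gives $\mathbb Eh\gtrsim1$. Since $h$ is $\sqrt2$-Lipschitz, (6) applies. □

### 3.2 A Volume Argument

Fix $G$, $S$ and $z>0$, and define two smooth functions of $Q$,

$$F=\log\det(zI+A^TA),\qquad \Phi=\sum_{i=1}^\rho\frac{z}{z+\sigma_i^2}.$$

The function $\Phi$ is a smoothed count of the singular values below $\sqrt z$. Gradients and divergences on $SO(n)$ refer to the Frobenius metric. The next lemma shows that $\Phi$ governs the rate at which the gradient flow of $F$ changes volume.

**Lemma 2** *Let $Q_0\in\Omega$ and $1\le K\le3\rho$. Let $Q\in SO(n)$ satisfy $\|Q-Q_0\|_F^2\le K/n$ and $\Phi(Q)+m\le K$. Put*

$$g=\frac{d^3\Delta K\log n}{nz}.$$

*Then, at $Q$,*

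$$\|\nabla F\|^2+\|\nabla\Phi\|^2\lesssim g, \tag{7}$$

$$\operatorname{div}\nabla F\le-2n(\rho-\Phi)+O\Big(\frac n{\sqrt z}+g+\frac{\lambda^2K(K+\Delta)}{nz}\Big), \tag{8}$$

$$\operatorname{div}\nabla F=-2n(\rho-\Phi)+\frac{4\Phi(\Phi+m)}{nz}+O\Big(\frac n{\sqrt z}+g+\frac{\ell^2K}{z\sqrt n}+\frac{\ell^4}z\Big). \tag{9}$$

**Proof.** *Step 1: operators.* On $\mathbb R^{n\times n}$, let $P$ be the orthogonal projection onto $W=\operatorname{span}\{E_\alpha:\alpha\in G\}$, and $M$ that onto $\operatorname{span}\{QE_lQ^T:l\in S\}$. On $W$, the operator $PMP$ has matrix $A^TA$. Let $R$ equal $(z+PMP)^{-1}$ on $W$ and zero on $W^\perp$, and put

$$\Pi=MR,\qquad B=M-MRM.$$

On the range of $M$, the operator $B$ has matrix $z(zI+AA^T)^{-1}$. Hence

$$0\preceq zR\preceq P,\quad 0\preceq B\preceq M,\quad \operatorname{tr}zR=\Phi,\quad\operatorname{tr}B=\Phi+m,\quad\operatorname{tr}\Pi=\rho-\Phi.$$

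For a skew matrix $\Theta$, let $\Lambda X=[\Theta,X]=\Theta X-X\Theta$. Then $\Lambda^T=-\Lambda$, and for symmetric $X,Y$,

$$\langle X,\Lambda Y\rangle=\langle\Theta,[X,Y]\rangle. \tag{10}$$

Along the geodesic $e^{t\Theta}Q$, the projection $M$ becomes $e^{t\Lambda}Me^{-t\Lambda}$. Thus $M'=\Lambda M-M\Lambda$ and $M''=\Lambda^2M-2\Lambda M\Lambda+M\Lambda^2$. We also have

$$F'=\operatorname{tr}RM',\qquad \Phi'=-z\operatorname{tr}R^2M',\qquad F''=\operatorname{tr}RM''-\operatorname{tr}RM'RM'.$$

Substitution gives

$$F'=2\operatorname{tr}\Lambda\Pi,\qquad\Phi'=-2\operatorname{tr}\Lambda(zMR^2), \tag{11}$$

$$F''=2\operatorname{tr}\Lambda^2\Pi-2\operatorname{tr}\Lambda\Pi\Lambda\Pi+2\operatorname{tr}R\Lambda B\Lambda^T. \tag{12}$$

The quantity $\operatorname{div}\nabla F$ is the sum of (12) over the orthonormal basis $\Theta=(e_re_s^T-e_se_r^T)/\sqrt2$, $r<s$.

*Step 2: gradients.* Let $\mu_r=\max_iQ_{ri}^2$. If $Y$ is in the range of $M$, then $Q^TYQ$ has at most $\Delta$ nonzeros per row. Cauchy–Schwarz in each row gives

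$$\|Ye_r\|^2\le\Delta\mu_r\|Y\|_F^2. \tag{13}$$

By Lemma 1(a), $\mu_r\lesssim\log n/n+\|e_r^T(Q-Q_0)\|^2$. So for nonnegative weights $w_r$,

$$\sum_rw_r\mu_r\lesssim\frac{\log n}n\sum_rw_r+\frac Kn\max_rw_r. \tag{14}$$

Let $Z$ be either $\Pi$ or $zMR^2$, and let $Z_\alpha=Z(E_\alpha)$ for $\alpha\in G$. These matrices lie in the range of $M$. In both cases $Z^TZ\preceq R$, so $\|Z_\alpha\|_F^2\le1/z$ and $\sum_\alpha\|Z_\alpha\|_F^2\le K/z$.

Write $\alpha\sim\beta$ if the pairs $\alpha,\beta\in G$ share an index. Each pair is related to at most $2d$ pairs, itself included, and $E_\alpha E_\beta=0$ for unrelated pairs. By (13),

$$\Gamma:=\sum_{\alpha\sim\beta}\|Z_\alpha E_\beta\|_F^2\le\Delta\sum_rw_r\mu_r,\qquad w_r=\sum_{\beta\ni r}\sum_{\alpha\sim\beta}\|Z_\alpha\|_F^2.$$

Here $w_r\le2d^2/z$ and $\sum_rw_r\le4dK/z$, so (14) gives $\Gamma\lesssim g/d$.

Let $J=\sum_\alpha Z_\alpha E_\alpha$. Its summands are orthogonal for unrelated pairs, whence

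$$\|J\|_F^2\le2d\sum_\alpha\|Z_\alpha E_\alpha\|_F^2\le2d\,\Gamma\lesssim g.$$

By (10), $\operatorname{tr}\Lambda Z=\langle\Theta,J^T-J\rangle$. Together with (11), this proves (7).

*Step 3: the first two terms of (12).* Now take $Z=\Pi$. We have $\sum_\Theta\Theta^2=-\frac{n-1}2I$ and $\sum_\Theta\Theta X\Theta=\frac12(X^T-(\operatorname{tr}X)I)$. For symmetric $X$ it follows that $\sum_\Theta\Lambda^2X=-nX+(\operatorname{tr}X)I$. Since $\|\Pi\|\le z^{-1/2}$,

$$\sum_\Theta\operatorname{tr}\Lambda^2\Pi=-n\operatorname{tr}\Pi+\langle I,\Pi(I)\rangle=-n(\rho-\Phi)+O(n/\sqrt z).$$

For the second term, (10) gives

$$\sum_\Theta\operatorname{tr}\Lambda\Pi\Lambda\Pi=\sum_{\alpha,\beta}\langle[E_\alpha,Z_\beta],[E_\beta,Z_\alpha]\rangle=2\sum_{\alpha\sim\beta}\langle Z_\beta E_\alpha,Z_\alpha E_\beta\rangle-2\operatorname{tr}J^2.$$

This is at most $2\Gamma+2\|J\|_F^2\lesssim g$ in absolute value.

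*Step 4: the third term.* By the spectral theorem,

$$zR=\sum_aX_a\langle X_a,\cdot\rangle,\qquad B=\sum_bY_b\langle Y_b,\cdot\rangle,$$

with $X_a\in W$ and $Y_b$ in the range of $M$. Put

$$U=\sum_aX_a^2,\qquad V=\sum_b(Q^TY_bQ)^2,\qquad\xi=\sum_{a,b}\operatorname{tr}X_aY_bX_aY_b.$$

Keeping $U$ and $V$ fixed, let $h(O)=\|U^{1/2}OV^{1/2}\|_F$ for orthogonal $O$. By (10),

$$\Sigma:=z\sum_\Theta\operatorname{tr}R\Lambda B\Lambda^T=\sum_{a,b}\|[X_a,Y_b]\|_F^2=2h(Q)^2-2\xi\le4h(Q)^2. \tag{15}$$

With Step 3, this gives

$$\operatorname{div}\nabla F=-2n(\rho-\Phi)+2\Sigma/z+O(n/\sqrt z+g). \tag{16}$$

We have $\operatorname{tr}U=\Phi$ and $\operatorname{tr}V=\Phi+m$, and both matrices have at most $(d\Delta)^2$ nonzeros per row. For any vector $v$,

$$v^TUv=\sum_{s,a}\langle X_a,e_sv^T\rangle^2\le\sum_s\|P(e_sv^T)\|_F^2\le d\|v\|^2.$$

Thus $0\preceq U\preceq dI$, and in the same way $0\preceq V\preceq\Delta I$. Consequently,

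$$|h(Q)-h(Q_0)|\le\sqrt{d\Delta K/n}. \tag{17}$$

*Step 5: proof of (8).* The columns of $X_a$ have at most $d$ nonzeros, so $U\preceq d\operatorname{diag}(U)$. The matrix $\operatorname{diag}(U)/d$ has entries in $[0,1]$ and trace at most $K$. It is therefore a convex combination of coordinate projections of rank at most $\lceil K\rceil$. For a vector $y$ with at most $\Delta$ nonzeros, Lemma 1(a) now gives

$$y^TQ_0^TUQ_0y\lesssim\frac{d^2(K+\Delta)\log n}n\|y\|^2.$$

Summing over the columns $y$ of the matrices $Q^TY_bQ$ yields $h(Q_0)^2\lesssim\lambda^2K(K+\Delta)/n$. Then (8) follows from (15)–(17).

*Step 6: proof of (9).* Apply Lemma 1(b) to $U/d$ and $V/\Delta$, and use (17) with $K\le3dn$. This gives $h(Q)=\sqrt{\Phi(\Phi+m)/n}+O(\ell^2)$, so

$$h(Q)^2=\Phi(\Phi+m)/n+O(\ell^2K/\sqrt n+\ell^4). \tag{18}$$

It remains to bound

$$\xi=\sum_{p,q,r,s}\Big(\sum_a(X_a)_{pq}(X_a)_{rs}\Big)\Big(\sum_b(Y_b)_{qr}(Y_b)_{sp}\Big).$$

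The first factor vanishes unless $\{p,q\},\{r,s\}\in G$, and its squares sum to $\operatorname{tr}(zR)^2\le K$. The square of the second factor is at most $(y_{qr}^2+y_{sp}^2)/2$, where $y_{qr}=\sum_b(Y_b)_{qr}^2$. Hence

$$\xi^2\le Kd^2\sum_{q,r}y_{qr}^2.$$

From $B\preceq M$ and (13) we get $y_{qr}\le\|M(e_qe_r^T)\|_F^2\le\Delta\mu_r$. The weights $w_r=\sum_qy_{qr}=(QVQ^T)_{rr}$ are at most $\Delta$ and sum to at most $K$. By (14), $\sum y_{qr}^2\lesssim\Delta^2K\log n/n$, and so $|\xi|\lesssim\ell K/\sqrt n$. Inserting this and (18) into (15) and (16) proves (9). □

We can now turn a bound on the divergence into a bound on probability. Given $K$ and $u>0$, say that $Q$ is *near* $Q_0$ if

$$\|Q-Q_0\|_F^2\le K/n\quad\text{and}\quad|\Phi(Q)-\Phi(Q_0)|\le u.$$

**Lemma 3** *Let $\mathcal B\subset\Omega$ be measurable, and let $1\le K\le3\rho$, $u>0$, $\theta>0$ and $\eta\in\{-1,1\}$. Suppose that every $Q$ near a point of $\mathcal B$ satisfies $\Phi+m\le K$ and $\eta\operatorname{div}\nabla F\ge\theta$. Put $T=8\rho\log n/\theta$. There is an absolute constant $c_0>0$ such that, if*

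$$Tg\le c_0u\quad\text{and}\quad T^2g\le c_0K/n, \tag{19}$$

*then $\mathcal B$ has measure at most $n^{-8\rho}$.*

**Proof.** Follow the flow of $\eta\nabla F$ from $Q_0\in\mathcal B$. While the trajectory is near $Q_0$, (7) shows that its speed is $O(\sqrt g)$ and that $\Phi$ changes at rate $O(g)$. By (19) and continuity, it stays near $Q_0$ up to time $T$.

The time-$T$ map is a diffeomorphism of $SO(n)$. By Liouville's formula, its Jacobian on $\mathcal B$ is at least $e^{\theta T}=n^{8\rho}$. The image of $\mathcal B$ has measure at most 1. □

For each $\rho$ there are at most $N^\rho(N+1)^{2\rho}\le n^{6\rho}$ pairs $(G,S)$. Suppose that for each pair we remove from $\Omega$ at most $2\rho^2$ sets covered by Lemma 3. The remaining measure is then at least

$$1-\frac1{2n}-\sum_{\rho\ge n}2\rho^2n^{-2\rho}\ge1-\frac1n. \tag{20}$$

### 3.3 The Relationship between Conditioning and Sweeps

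The first bound places no restriction on $\Delta$.

**Theorem 1** *Let $n$ be sufficiently large and let $Q$ be Haar distributed. With probability at least $1-1/n$, for all Hessian patterns $G$ and all selections $S$,*

$$\kappa(A)\ge\frac1{(d\log n)^2}\left(\frac n{m+\sqrt{n\Delta}}\right)^{1/2}.$$

**Proof.** Put $K=2m+\sqrt{\rho\Delta\log n}$. Then $K\le2\sqrt\lambda\,(m+\sqrt{n\Delta})$, and $\lambda\ge\log n$ is large. It is therefore enough to show that

$$\kappa(A)^2\gtrsim\frac n{\lambda^3K}. \tag{21}$$

This is trivial if $K>\rho$, so assume $K\le\rho$. Note that $K\ge\max(\Delta,\sqrt n)$. Take

$$z=\frac{\lambda^3K^2}{n^2\rho},\qquad u=\frac K4,\qquad\mathcal B=\{Q\in\Omega:\Phi<K/4\},$$

so that $g=n\rho\Delta/(K\log^2n)$.

Near $\mathcal B$ we have $\Phi\le K/2\le\rho/2$ and $\Phi+m\le K$. The three error terms in (8), divided by $n\rho$, are at most $\lambda^{-3/2}$, $1/\log^2n$ and $2/\lambda$. Hence $\operatorname{div}\nabla F\le-n\rho/2$ there.

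With $\eta=-1$ and $\theta=n\rho/2$ we get $T=16\log n/n$. Since $K^2\ge\rho\Delta\log n$,

$$Tg\le\frac{16K}{\log^2n},\qquad T^2g\le\frac{256K}{n\log n}.$$

So (19) holds. By (20), with probability at least $1-1/n$, the matrix $Q$ lies in $\Omega$ and in none of these sets $\mathcal B$.

For such $Q$ we have $K/4\le\Phi\le\rho z/\sigma_{\min}^2$, which gives $\sigma_{\min}^2\le4\lambda^3K/n^2$. Since $G$ contains the diagonal, row $\{i,j\}$ of $A$ has squared norm at least $\sum_rQ_{ri}^2Q_{rj}^2$. By Lemma 1(c), $\sigma_{\max}^2\gtrsim1/n$, and (21) follows. □

### 3.4 Sharp Bounds for Few Sweeps

When $d$ and $\Delta$ are small, (9) determines $\Phi$ almost exactly. Write $\Phi(z)$ to show the dependence on $z$, and define

$$\tau=(d\Delta\log n)^3\sqrt n,\qquad z_k=\frac{2k(k+m)}{n^2(\rho-k)}.$$

The relation $\Phi(z_k)=k$ is the Marchenko–Pastur equation for a $(\rho+m)\times\rho$ matrix with independent entries of variance $2/n^2$.

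**Theorem 2** *Let $n$ be sufficiently large and let $Q$ be Haar distributed. With probability at least $1-1/n$, for all Hessian patterns $G$ and all selections $S$,*

$$|\Phi(z_k)-k|\le\tau\qquad\text{for every integer }k\text{ with }\tau\le k\le\rho/2, \tag{22}$$

*and*

$$\kappa(A)\ge\frac\rho{34(m+5\tau)}. \tag{23}$$

**Proof.** Fix $G,S,k$ and put $z=z_k$. For an integer $0\le j\le\rho$ and a sign $\eta$, take

$$\mathcal B=\{Q\in\Omega:\ j\le\Phi<j+1,\ \eta(\Phi-k)>\tau\},\qquad K=j+k+m,\qquad u=\tau/2.$$

Then $\tau\le K\le3\rho$, and near $\mathcal B$,

$$\Phi+m\le K,\qquad\Phi+k+m\ge K/2,\qquad\eta(\Phi-k)\ge\tau/2.$$

We also have $z\le4K^2/(n^2\rho)$ and $g\le\ell^3K/(nz)$. Finally, $\tau\le\rho\le\ell n$ implies $\ell\le\sqrt n$. So every error term in (9) becomes $O(\ell^2K\sqrt n)=O(\tau K/\ell)$ when multiplied by $nz/4$. The main terms factorise by the definition of $z_k$, and we obtain

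$$\frac{nz}4\operatorname{div}\nabla F=(\Phi-k)\Big(\Phi+k+m+\frac{n^2z}2\Big)+O\Big(\frac{\tau K}\ell\Big).$$

Thus $\eta\operatorname{div}\nabla F\ge\theta:=\tau K/(2nz)$ near $\mathcal B$. Using $\rho\log n\le\ell n$ and $\tau^2=\ell^6n$, we find

$$T\le\frac{64K\log n}{n\tau},\qquad Tg\le\frac{16\ell^3\rho\log n}\tau\le\frac{16\tau}{\ell^2},\qquad T^2g\le\frac{1024K}{n\ell}.$$

So (19) holds. There are at most $2\rho^2$ triples $(k,j,\eta)$, and (20) proves (22).

For (23), put $k=m+\lceil4\tau\rceil$. If $16k>\rho$ there is nothing to prove. Otherwise (22) gives

$$\frac{\Phi(z_k)/z_k}{\Phi(z_{8k})/z_{8k}}\ge\frac34\cdot\frac{32}{33}\cdot\frac{8k+m}{k+m}>3.$$

If $\sigma_{\min}^2\ge z_{8k}$, then $1/(z_k+\sigma_i^2)\le2/(z_{8k}+\sigma_i^2)$ for all $i$, and the ratio is at most 2. Hence

$$\sigma_{\min}^2<z_{8k}\le\frac{288k^2}{n^2\rho}. \tag{24}$$

With $k'=\lfloor\rho/2\rfloor$, (22) gives $\Phi(z_{k'})\le2\rho/3$. It follows that $\sigma_{\max}^2\ge z_{k'}/2\ge\rho/(4n^2)$. Together with (24), this yields $\kappa(A)\ge\rho/(34k)$. □

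Once $m$ is well above $\sqrt n$, these bounds are attained.

**Theorem 3** *Fix $\varepsilon>0$. For each $n$, let a Hessian pattern and integers $m,\Delta_*$ be given, with*

$$n^{1/2+\varepsilon}\le m\le\rho,\qquad 2d\log^4n\le\Delta_*=n^{o(1)}.$$

*Let $Q$ be Haar distributed, and let $S$ range over the selections with $\rho+m$ elements and degree at most $\Delta_*$. With probability tending to one,*

$$\max_S\sigma_{\min}=(1+o(1))\frac{\sqrt{\rho+m}-\sqrt\rho}{\sqrt N}, \tag{25}$$

$$\min_S\sum_i\sigma_i^{-2}=(1+o(1))\frac{N\rho}m, \tag{26}$$

$$\frac\rho m\lesssim\min_S\kappa(A)\lesssim\frac\rho m\sqrt d\,\log^2n. \tag{27}$$

**Proof.** We first show that no selection does better. Let $Q$ satisfy Theorem 2, and note that $\tau\le\tau_*:=(d\Delta_*\log n)^3\sqrt n=o(m)$. The lower bound in (27) follows from (23). For (26), use $\sum_i\sigma_i^{-2}\ge\Phi(z_k)/z_k$ with $k=\lceil\sqrt{\tau_*m}\rceil$.

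Suppose that the upper bound in (25) fails by a fixed factor for a sequence of such bases and selections. Pass to a subsequence with $m/\rho\to\beta\in[0,1]$, and put

$$x_i=\frac{n^2\rho\,\sigma_i^2}{2m^2},\qquad x_-=\frac1{(1+\sqrt{1+\beta})^2},\qquad\psi_n(w)=\frac1m\sum_i\frac1{w+x_i}.$$

Our supposition says that eventually all $x_i\ge x_0$, for some fixed $x_0>x_-$.

For $t\in[1/4,1/2]$, take $k=\lfloor tm\rfloor$ and $w_n=n^2\rho z_k/(2m^2)$. By (22),

$$w_n\to\frac{t(t+1)}{1-\beta t},\qquad w_n\psi_n(w_n)=\frac{\Phi(z_k)}m\to t. \tag{28}$$

The functions $\psi_n$ are holomorphic on $\mathbb C\setminus(-\infty,-x_0]$. For $w$ in a compact subset of this domain and $x\ge x_0$, the ratio $(w_n+x)/|w+x|$ is bounded. So (28) shows that the $\psi_n$ are locally uniformly bounded.

By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function $\psi$, which is real on $(-x_0,\infty)$. By (28),

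$$w\psi(w)^2+(1+\beta w)\psi(w)-1=0$$

on an interval, and therefore on the whole domain. At $w=-x$ this equation has discriminant $(1-\beta x)^2-4x$, which is negative for $x$ slightly above $x_-$. This contradicts the fact that $\psi$ is real there.

We now construct selections attaining the bounds. The matrix (3) with all $N$ rows has orthonormal columns. For $Q\in\Omega$, the entries of $QE_lQ^T$ are $O(\log n/n)$, so every row has squared norm at most some $a=O(d\log^2n/n)$.

Keep each row independently with probability $\pi=d\log^4n/n$, and call the result $A'$. By the matrix Chernoff inequality [15], for $0<\gamma<1$ all squared singular values of $A'$ lie in $[(1-\gamma)\pi,(1+\gamma)\pi]$, except with probability $2\rho\exp(-\gamma^2\pi/(3a))$. This tends to zero for $\gamma=(\log n)^{-1/4}$.

By the scalar Chernoff inequality, with probability tending to one the kept pairs have degree at most $2d\log^4n$, and their number is $N'=(1+o(1))\pi N>2\rho$. Fix an outcome with all these properties. Applying (4) and (5) to $A'$ gives the remaining halves of (25) and (26). The selection supplied by (4) has $\sigma_{\max}^2\le2\pi$, which gives the upper bound in (27). □

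## 4 Two Examples

After its first update, the method of [7] searches along the eigenvectors of a sparse matrix. We give two examples with bases of this kind.

**The Extended Rosenbrock Function** This function from [14] has $n=2p$ variables, and its Hessian pattern consists of $p$ blocks of order two. At the minimiser the Hessian is $I_p\otimes H_0$, where $H_0$ has distinct eigenvalues and orthonormal eigenvectors $v_1,v_2$. The orthonormal eigenbases consist of the vectors $u_i\otimes v_1$ and $u_i'\otimes v_2$, where $(u_i)$ and $(u_i')$ are arbitrary orthonormal bases of $\mathbb R^p$.

Express each block of $C$ in the basis $v_1,v_2$. This is an orthogonal change of unknowns, and it makes $A$ block diagonal, with three blocks of $p$ columns each. If $A$ is square and nonsingular, then so is each block. The first block is the matrix (3) for the diagonal pattern in dimension $p$ and the basis $(u_i)$.

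By Theorems 1 and 2, for large $p$ and all but a fraction $2/p$ of the eigenbases, every square system therefore has

$$\kappa(A)\ge\max\left\{\frac{(p/\Delta)^{1/4}}{\log^2p},\ \frac{\sqrt p}{170(\Delta\log p)^3}\right\}.$$

**An Explicit Basis** Here we bound the error itself, for every value of $\Delta$. The construction places inside (3) a standard example from subset selection, the vectors whose coordinates sum to zero.

Let $n=2p$ with $p=2^b\ge4$. Write the variables as $x_r,y_r$ with $r\in\mathbb F_2^b$. Let $H_{ri}=(-1)^{r\cdot i}/\sqrt p$ and $Q=\operatorname{diag}(H,H)$. Let $G$ be any Hessian pattern whose pairs joining $x$ to $y$ are exactly $\{x_r,y_r\}$ for $r\ne0$. Let

$$f=f_0+\frac L{2\sqrt2}\sum_{r\ne0}x_r^2y_r,$$

where $f_0$ is any quadratic with pattern $G$. The Hessian of $f$ has pattern $G$ and is $L$-Lipschitz in the Frobenius norm. Since $f$ is cubic, a four-point difference equals $q_i^T\nabla^2f\,q_j$ at the centre of its rectangle.

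**Proposition 1** *For this $Q$ and $G$, every nonsingular square system has $\kappa(A)\ge\sqrt{n/2}$. For each such system and each $\delta>0$, the rectangles can be centred in a set of diameter $\delta$ containing the origin so that*

$$\|C-\nabla^2f(0)\|_F\ge nL\delta/5.$$

**Proof.** For a matrix with pattern $G$, let $t_r$ be its entry in position $(x_r,y_r)$, so that $t_0=0$. The element formed from the $i$th direction in $x$ and the $j$th direction in $y$ is $\hat t(i+j)$, where

$$\hat t(\omega)=\frac1p\sum_r(-1)^{r\cdot\omega}t_r.$$

No other elements involve $t$. A nonsingular square system therefore uses each $\omega$ exactly once, except for one value $\omega_0$.

The corresponding block of $A$ is $H/\sqrt p$ with one row and one column deleted. Its singular values are $p^{-1/2}$, repeated $p-2$ times, and $p^{-1}$. This proves the first claim.

Centre the rectangle for $\omega$ at $x=\delta He_\omega/\sqrt2$, $y=0$, and centre all other rectangles at the origin. The centres have diameter $\delta$. Now let $t$ belong to the matrix $C-\nabla^2f(0)$. For $\omega\ne\omega_0$,

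$$\hat t(\omega)=e:=\frac{L\delta(p-1)}{2p^{3/2}}.$$

Since $\sum_\omega\hat t(\omega)=t_0=0$, we have $\hat t(\omega_0)=-(p-1)e$. By Parseval's identity,

$$\|C-\nabla^2f(0)\|_F^2\ge2\|t\|^2=2p\sum_\omega\hat t(\omega)^2=\frac{(p-1)^3}{2p}L^2\delta^2\ge\Big(\frac{nL\delta}5\Big)^2.\qquad\square$$

The smallest admissible pattern has degree 2 and $\rho=3p-1$. For this pattern the error is at least $\rho L\delta/8$, whichever square system is used.

A slightly larger pattern makes $Q$ the only eigenbasis, up to signs and order. Let $B_j$ be the permutation matrix that flips bit $j$ of $r$, and let $B_*=\sum_{j=0}^{b-1}2^jB_j$. The columns of $H$ are eigenvectors of $B_*$, and the eigenvalues are the odd integers between $-p$ and $p$. So

$$\nabla^2f_0=\operatorname{diag}\big(B_*+2pI,\ B_*+(2p+1)I\big)$$

is positive definite with distinct eigenvalues and eigenvector matrix $Q$. Proposition 1 applies to it with a pattern of degree $b+2$.

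## 5 Concluding Remarks

For a typical basis and a pattern of bounded degree, the factor $\kappa(A)$ in (2) cannot be kept bounded by a better heuristic at low cost. By Theorem 1, this requires either nearly $n$ extra differences or nearly $n$ sweeps. Theorem 3 shows what the extra differences achieve when the sweeps are few.

The results of Section 3 are asymptotic, and they do not conflict with the experiments of [7] for $n\le128$. They also do not describe the distribution of bases met in a run of the method. Likewise, the sample points in Proposition 1 are allowed by (2), but we do not claim that a run produces them.

One exponent remains open. For fixed $d$ and a degree bound $\Delta_*$ as in Theorem 3, the best square system has a condition number between $n^{1/2-o(1)}$ and $n^{1+o(1)}$. The upper bound comes from the construction in Theorem 3 with $m=0$. The conjecture of [9] would supply a square selection, of unrestricted degree, with $\sigma_{\min}\ge N^{-1/2}$. This agrees with (24) up to a factor $n^{o(1)}$, and suggests that $1/2$ is the correct exponent.

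## References

[1] A. Ambainis, A. W. Harrow, and M. B. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. *Communications in Mathematical Physics*, 310:25–74, 2012.

[2] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

[3] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM Journal on Matrix Analysis and Applications*, 34(4):1464–1499, 2013.

[4] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[5] C. Cacciapuoti, A. Maltsev, and B. Schlein. Local Marchenko–Pastur law at the hard edge of sample covariance matrices. *Journal of Mathematical Physics*, 54:043302, 2013.

[6] F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. *Linear Algebra and its Applications*, 422:349–359, 2007.

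[7] L. Frimannslund and T. Steihaug. A generating set search method exploiting curvature and sparsity. In *Proceedings of the Ninth Meeting of the Nordic Section of the Mathematical Programming Society*, pages 57–71. Linköping University Electronic Press, 2004.

[8] L. Frimannslund and T. Steihaug. A generating set search method using curvature information. *Computational Optimization and Applications*, 38:105–121, 2007.

[9] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261:1–21, 1997.

[10] K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Mathematical Journal*, 91(1):151–204, 1998.

[11] I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435, 2025.

[12] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4):457–483, 1967.

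[13] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[14] J. J. Moré, B. S. Garbow, and K. E. Hillstrom. Testing unconstrained optimization software. *ACM Transactions on Mathematical Software*, 7(1):17–41, 1981.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[16] J. Xie and Z. Xu. Subset selection for matrices with fixed blocks. arXiv:1903.06350, 2019.
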